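\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A Short Proof of the Simplified Plotkin-type Bounds for Function-Correcting Codes with $b$-Symbol and Sum-Rank Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code (FCC) appends redundancy to a message so that a given function of the message can be recovered after $t$ errors. Sampath, Rashid Ummer and Rajan recently proved lower bounds on this redundancy for arbitrary functions, under the $b$-symbol distance and under the sum-rank distance with $m\times m$ blocks. Their bounds involve the sizes of the preimage sets and the distances inside these sets. We give a short, self-contained proof by averaging the distance between two whole codewords. It needs no distance requirement matrices or irregular-distance codes. Under the $b$-symbol distance, it also raises the coefficient $2t-b+2$ to $2t+1$, which strictly increases the bound whenever $b\ge2$ and the function is not constant. Under the sum-rank distance, it gives both forms of the known bound from one inequality.
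\end{abstract}

\section{Introduction}
Lenz \textit{et al.} \cite{LBWY} introduced function-correcting codes (FCCs) for receivers that need a function of the message and not the message itself. The encoder is systematic, and two codewords must be far apart only if their function values differ. The basic question is how much redundancy this takes. In \cite{LBWY}, it is reduced to a question about the redundancy vectors alone, whose pairwise distances must dominate a \textit{distance requirement matrix} (DRM). This reduction was adapted to the symbol-pair distance in \cite{XLC}, to the $b$-symbol distance in \cite{AAY}, and to the sum-rank distance in \cite{SS}.

Plotkin-type bounds that can be evaluated without the DRM were first found for linear functions \cite{PR,SR,SS}. For arbitrary functions, bounds in terms of the preimage sets were given for the Hamming distance and other Wyner--Graham distances in \cite{JHRR,JR}. Sampath, Rashid Ummer and Rajan \cite[Theorems 1 and 2]{SRR} then established such bounds for the $b$-symbol and sum-rank distances. Although the DRM is absent from the statements in \cite{JHRR,SRR}, the proofs go through it. They pass to the redundancy vectors, apply Plotkin's count to them, compute the total distance of the message space, and subtract the contribution of the preimage sets. Under the $b$-symbol distance, the first step loses $b-1$ in the distance requirement, because this distance is not additive under concatenation.

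In this paper, we keep the message attached to its redundancy. Two codewords with different function values are at distance at least $2t+1$, and any two codewords are at least as far apart as their messages. The bounds of \cite{SRR} follow by comparing these two facts with the average distance of the code.

The ingredients are known. The averaging argument is Plotkin's \cite{P}. Rajput \textit{et al.} \cite{RRFH} applied it to whole codewords of FCCs with data protection under the Hamming distance, where codewords with the same function value have a prescribed minimum distance. Singh and Singh \cite{AA} gave a Plotkin-type bound for symbol-pair FCCs with data protection in terms of the preimage sizes. They also state the case $b=2$ of our only lemma \cite[Lemma 3]{AA}. Our proof of that lemma uses the expression of the $b$-symbol weight through the gaps of the support, as in \cite[Lemma 3.1]{LP}. Bounding rank by Hamming weight is standard, and is used in \cite{SS,SRR}. The contributions of this paper are the following.
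\begin{itemize}
\item We prove \cite[Theorem 1]{SRR} without the reduction of \cite{AAY} and without computing the total distance of the message space. The proof gives $2t+1$ in place of $2t-b+2$. We exhibit codes that attain the resulting bound, for which the earlier bound is smaller by $b-1$.
\item We prove both inequalities of \cite[Theorem 2]{SRR} from one estimate on a single $m\times m$ block. In this case the bounds are unchanged, and only the derivation is shorter.
\end{itemize}

\subsection{Organization}
Section \ref{sec_prelim} fixes the definitions. Sections \ref{sec_b} and \ref{sec_sr} treat the $b$-symbol and sum-rank distances, and each ends with the case of linear functions. Section \ref{sec_concl} contains closing remarks.

\noindent\textit{Notations:} Throughout, $\F_q$ is the field with $q$ elements, $k,b,m\ge1$ and $t\ge0$ are integers, and $[n]=\{1,\ldots,n\}$. We write $\rk$ for rank and $\Ex$ for expectation. Sums over pairs always run over ordered pairs.

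\section{Preliminaries}\label{sec_prelim}
\subsection{$b$-symbol distance}
Place the positions $0,\ldots,n-1$ of a vector in $\F_q^n$ on a cycle. The \textit{window} starting at $i$ consists of the positions $i,i+1,\ldots,i+b-1$, taken modulo $n$. There are $n$ windows, one for each starting position.
\begin{defn}[$b$-symbol distance \cite{YBS}]
For $\mathbf{x},\mathbf{y}\in\F_q^n$, the distance $d_b(\mathbf{x},\mathbf{y})$ is the number of windows on which $\mathbf{x}$ and $\mathbf{y}$ differ.
\end{defn}

\subsection{Sum-rank distance}
As in \cite{SS,SRR}, all blocks are $m\times m$ matrices.
\begin{defn}[Sum-rank distance]
For $\mathbf{x},\mathbf{y}\in(\F_q^{m\times m})^n$, let $d_{srk}(\mathbf{x},\mathbf{y})=\sum_{j=1}^n\rk(\mathbf{x}_j-\mathbf{y}_j)$.
\end{defn}
Let $\mu$ be the average rank of a matrix in $\F_q^{m\times m}$. A matrix of rank $\rho$ is a choice of a $\rho$-dimensional subspace of $\F_q^m$ together with a linear surjection from $\F_q^m$ onto it, so
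\begin{equation}\label{eq_mu}
\mu=q^{-m^2}\sum_{\rho=0}^m\rho\prod_{j=0}^{\rho-1}\frac{(q^m-q^j)^2}{q^\rho-q^j}.
\end{equation}
This standard formula serves only to match our notation with that of \cite{SRR}.

\subsection{Function-correcting codes}
Let $(\mathcal{A},d)$ stand for either $(\F_q,d_b)$ or $(\F_q^{m\times m},d_{srk})$, and let $f$ be a function on $\mathcal{A}^k$.
\begin{defn}[FCC and optimal redundancy \cite{AAY,SS}]
A map $\Enc:\mathcal{A}^k\to\mathcal{A}^{k+r}$ of the form $\Enc(\mathbf{u})=(\mathbf{u},p(\mathbf{u}))$ is an FCC for $f$ with redundancy $r$ if
\[
d(\Enc(\mathbf{u}),\Enc(\mathbf{v}))\ge2t+1\quad\text{whenever }f(\mathbf{u})\ne f(\mathbf{v}).
\]
The least such $r$ is written $r_b^f(q,k,t)$ or $r_{srk}^f(m,k,t)$, according to the distance.
\end{defn}
Let $\mathcal{U}_1,\ldots,\mathcal{U}_E$ be the preimage sets of $f$, let $n_i=|\mathcal{U}_i|$, and put
\begin{equation}\label{eq_NS}
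N_f=|\mathcal{A}|^{2k}-\sum_{i=1}^En_i^2,\qquad
S_f=\sum_{i=1}^E\sum_{\mathbf{u},\mathbf{v}\in\mathcal{U}_i}d(\mathbf{u},\mathbf{v}).
\end{equation}
Thus $N_f$ counts the pairs of messages with different function values, and $S_f$ is the total distance of the remaining pairs.

We use one fact from probability. If $A$ and $B$ are independent and identically distributed on a set of size $Q$, then by the Cauchy--Schwarz inequality
\begin{equation}\label{eq_coll}
\Pr(A\ne B)=1-\sum_a\Pr(A=a)^2\le1-\frac1Q.
\end{equation}

\section{Plotkin-type Bound for FCCs under $b$-symbol distance}\label{sec_b}
We first check that appending symbols cannot bring two vectors closer.

\begin{lem}\label{lem_append}
For $\mathbf{u},\mathbf{v}\in\F_q^k$ and $\mathbf{p},\mathbf{p}'\in\F_q^r$, we have $d_b((\mathbf{u},\mathbf{p}),(\mathbf{v},\mathbf{p}'))\ge d_b(\mathbf{u},\mathbf{v})$.
\end{lem}
\begin{IEEEproof}
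Let $T=\{i:u_i\ne v_i\}$, which we may assume is nonempty. Cut a cycle of length $n\ge k$ just after each point of $T$. On a resulting arc with $g$ positions, exactly the last $\min(g,b)$ positions start a window that meets $T$. Passing from $n=k$ to $n=k+r$ adds $r$ positions to one arc and leaves the others unchanged, so the number of windows meeting $T$ does not decrease. This number equals $d_b(\mathbf{u},\mathbf{v})$ for $n=k$, and it is at most $d_b((\mathbf{u},\mathbf{p}),(\mathbf{v},\mathbf{p}'))$ for $n=k+r$.
\end{IEEEproof}

\begin{thm}\label{thm_b}
Let $f$ be any function on $\F_q^k$, and define $N_f,S_f$ by \eqref{eq_NS} with $d=d_b$. Then
\begin{equation}\label{eq_b}
r_b^f(q,k,t)\ge\frac{(2t+1)N_f+S_f}{q^{2k}(1-q^{-b})}-k.
\end{equation}
\end{thm}
\begin{IEEEproof}
Take an FCC with redundancy $r$, and let $\mathbf{X},\mathbf{Y}$ be the codewords of two independent uniform messages. Each of the $N_f$ pairs of messages with different function values has its codewords at distance at least $2t+1$. By Lemma \ref{lem_append}, the codeword distances of the remaining pairs add up to at least $S_f$. On the other hand, by \eqref{eq_coll}, $\mathbf{X}$ and $\mathbf{Y}$ differ on any given one of the $k+r$ windows with probability at most $1-q^{-b}$. Hence
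\[
\frac{(2t+1)N_f+S_f}{q^{2k}}\le\Ex\,d_b(\mathbf{X},\mathbf{Y})\le(k+r)(1-q^{-b}),
\]
which is \eqref{eq_b}.
\end{IEEEproof}

Theorem 1 of \cite{SRR} is \eqref{eq_b} with $2t-b+2$ in place of $2t+1$, so it follows at once. The right side of \eqref{eq_b} is larger by $(b-1)N_f/(q^{2k}(1-q^{-b}))$, which is positive when $b\ge2$ and $f$ is not constant.

The proof in \cite{SRR} relies on the DRM reduction of \cite{AAY}, a Plotkin count for the redundancy vectors \cite[Lemma 1]{SRR}, and the total distance of $\F_q^k$ \cite[Lemma 3]{SRR}, which it combines by summing the entries of the DRM. Above, \eqref{eq_coll} is the Plotkin count and Lemma \ref{lem_append} replaces the other two results. The term $-k$ needs no computation, since what is bounded is the length $k+r$. The next example shows that the reduction can account for the whole gap between the earlier bound and the optimal redundancy.

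\begin{example}\label{ex_tight}
Let $b,\ell\ge3$ be odd, let $k=b$ and $2t+1=\ell b$, and let $f$ be the identity. Then $N_f=q^{2b}(1-q^{-b})$ and $S_f=0$, so \eqref{eq_b} gives $r_b^f(q,k,t)\ge(\ell-1)b$. Encode a message by writing it $\ell$ times. Every window then holds a cyclic shift of the message, so distinct codewords differ on all $\ell b$ windows. Thus $r_b^f(q,k,t)=(\ell-1)b$, while \cite[Theorem 1]{SRR} gives the lower bound $(\ell-1)b-(b-1)$.
\end{example}

\subsection{Linear functions under $b$-symbol distance}
Suppose that $f:\F_q^k\to\F_q^l$ is linear and surjective. Then $f(\mathbf{u})=f(\mathbf{v})$ exactly when $\mathbf{u}-\mathbf{v}\in\ker f$, and each difference arises from $q^k$ pairs. Therefore $N_f=q^{2k}(1-q^{-l})$ and $S_f=q^ks$, where $s=\sum_{\mathbf{w}\in\ker f}d_b(\mathbf{w},\mathbf{0})$. Theorem \ref{thm_b} takes the following form.
\begin{cor}
For a surjective linear function $f:\F_q^k\to\F_q^l$, with $s$ as above,
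\[
r_b^f(q,k,t)\ge\frac{(2t+1)(1-q^{-l})+q^{-k}s}{1-q^{-b}}-k.
\]
\end{cor}
This is the bound of \cite[Corollary 1]{SR} with $2t-b+2$ raised to $2t+1$.

\section{Plotkin-type Bound for FCCs under sum-rank distance}\label{sec_sr}
The sum-rank distance is a sum of nonnegative terms, one per block, so appending blocks cannot decrease it and no lemma is needed. In view of \eqref{eq_mu}, the following statement is exactly \cite[Theorem 2]{SRR}.

\begin{thm}\label{thm_sr}
Let $f$ be any function on $(\F_q^{m\times m})^k$, define $N_f,S_f$ by \eqref{eq_NS} with $d=d_{srk}$, and put $\theta=m(1-q^{-m})$. Then
\begin{equation}\label{eq_sr}
r_{srk}^f(m,k,t)\ge\frac{(2t+1)N_f+S_f}{q^{2m^2k}\,\theta}-\frac{k\mu}{\theta}
\ge\frac{(2t+1)N_f+S_f}{q^{2m^2k}\,\theta}-k.
\end{equation}
\end{thm}
\begin{IEEEproof}
Take an FCC with redundancy $r$, and let $\mathbf{X},\mathbf{Y}$ be the codewords of two independent uniform messages. The rank of a matrix is at most its number of nonzero rows. Applying \eqref{eq_coll} to each of the $m$ rows of a block therefore gives
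\[
\Ex\,\rk(\mathbf{X}_j-\mathbf{Y}_j)\le\theta\qquad\text{for all }j\in[k+r].
\]
For $j\le k$, the matrix $\mathbf{X}_j-\mathbf{Y}_j$ is uniform, so the left side equals $\mu$. In particular $\mu\le\theta$, which is the second inequality of \eqref{eq_sr}. As before, the codeword distances add up to at least $(2t+1)N_f$ over the pairs with different function values, and to at least $S_f$ over the remaining pairs. Hence
\[
\frac{(2t+1)N_f+S_f}{q^{2m^2k}}\le\Ex\,d_{srk}(\mathbf{X},\mathbf{Y})\le k\mu+r\theta,
\]
which is the first inequality.
\end{IEEEproof}

In \cite{SRR}, the redundancy blocks are handled by the DRM reduction and a counting lemma from \cite{SS}. The message blocks are handled by a separate enumeration and a comparison with $\F_{q^m}^{km}$ \cite[Lemma 5]{SRR}. Above, one estimate covers both kinds of block.

\subsection{Linear functions under sum-rank distance}
Suppose that $f:(\F_q^{m\times m})^k\to(\F_q^{m\times m})^l$ is $\F_q$-linear and surjective. Grouping pairs by their difference again gives $N_f=q^{2m^2k}(1-q^{-m^2l})$ and $S_f=q^{m^2k}s$, where now $s=\sum_{\mathbf{w}\in\ker f}d_{srk}(\mathbf{w},\mathbf{0})$. Theorem \ref{thm_sr} then yields \cite[Corollary 2]{SRR}.
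\begin{cor}
For a surjective $\F_q$-linear function $f:(\F_q^{m\times m})^k\to(\F_q^{m\times m})^l$, with $s$ as above,
\[
r_{srk}^f(m,k,t)\ge\frac{(2t+1)(1-q^{-m^2l})+q^{-m^2k}s-k\mu}{\theta}
\ge\frac{(2t+1)(1-q^{-m^2l})+q^{-m^2k}s}{\theta}-k.
\]
\end{cor}

\section{Conclusion}\label{sec_concl}
Both general bounds of \cite{SRR} follow from Plotkin's average taken over whole codewords, together with the fact that systematic encoding does not decrease either distance. Under the sum-rank distance with $m\times m$ blocks, this reproduces the known bounds. Under the $b$-symbol distance, it avoids the cost of separating the message from its redundancy, and gives the coefficient $2t+1$, which is attained in Example \ref{ex_tight}.

\end{document}
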